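\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dup}{\overline{D}_T}
\newcommand{\Dlo}{\underline{D}_T}
\newcommand{\Ddet}{D^{\mathrm{det}}_T}

\title{Controller-jammer games with an alarm: the cost of covert Denial of Service in linear-quadratic control over packet-dropping links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fully observed linear plant with Gaussian noise and quadratic cost is controlled for $T$ steps over a finite-state Markov packet-dropping link. The regime of the link is observed, and its nominal statistics are known and permit mean-square stabilization. A jammer may alter the transition probabilities, without creating new transitions, until the controller raises an alarm. The false alarm probability must not exceed $\alpha$. We prove that the upper and lower values of this game, measured as the excess over the nominal optimal cost, equal $(\sigma\Phi^{-1}(1-\alpha/2)+o(1))\sqrt T$ whenever an explicit constant $\sigma$ is finite, and we construct asymptotically optimal strategies. A deterministic jammer can then secure only $o(\sqrt T)$. For single-input plants with nonzero optimal gain, over a Bernoulli link which the jammer can worsen, we find the order of the value in all cases. It is $\sqrt T$, $\sqrt{T\log T}$ or $T^{2/\kappa}$ according as the critical moment $\kappa$ of the nominal closed loop is above, equal to or below four. Randomization improves the order of the jammer's payoff exactly when $\kappa\ge4$.
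\end{abstract}

\section{Introduction and Motivation}

Optimal control over a link which loses packets at random is well understood \cite{Imer,Sche}. Such losses also give cover to an attacker, since a packet destroyed on purpose looks like a packet lost by accident. Early models of Denial of Service (DoS) \cite{Amin,Gupta} limit the attacker by a budget and make no use of this cover. In \cite{Gupta} the optimal jammer follows a deterministic threshold rule, which an attentive controller can recognize.

Ugrinovskii and Langbort \cite{UL} asked whether a jammer can instead pass for an ordinary lossy link. In their adversarial networked control (ANC) game the jammer selects the transition matrix of the link. They characterized randomized saddle points of the one-stage game and proved that the multistage game for a linear plant has a saddle point. Their game contains no statistical detector. The wish to stay hidden is represented by a reward or a fee attached to particular actions. They left open whether the jammer randomizes over many stages, whether such payoffs are needed for randomization, and whether the jammer can degrade performance in the long run without being caught.

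We study these questions by making detection part of the game. The controller may use any causal control law. It may also raise an alarm, which removes the jammer, subject to a false alarm probability of at most $\alpha$ over $T$ steps. The jammer pays nothing and receives no reward. Its payoff, the \emph{damage}, is the excess of the expected quadratic cost over the nominal optimum. Throughout, the plant is linear with Gaussian noise, the plant state and the link regime are observed, the nominal link is known and permits mean-square stabilization, and the jammer cannot produce transitions which are nominally impossible.

Theorem~\ref{T1} shows that the upper and lower values, divided by $\sqrt T$, both converge to $\sigma\Phi^{-1}(1-\alpha/2)$. The constant $\sigma\in[0,\infty]$ comes from the nominal Riccati equation and a projection onto a cone. It depends on the directions in which the jammer can move the transition probabilities, but not on how far it can move them. When $0<\sigma<\infty$, an asymptotically optimal defence keeps the nominal control law and tests a running account of the cost caused by the link. An asymptotically optimal attack randomizes so as to steer a similar account along a reflected Brownian bridge. Deterministic attacks secure only $o(\sqrt T)$.

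An unstable plant amplifies bursts of losses, so its state has heavy tails and $\sigma$ can be infinite. Theorem~\ref{T2} determines what happens then, for a Bernoulli link which the jammer can worsen and a single-input plant with nonzero optimal gain. It also covers multi-input plants under an irreducibility condition. Let $\kappa>2$ be the order at which the nominal closed loop loses moment stability. The value has order $\sqrt T$ if $\kappa>4$, order $\sqrt{T\log T}$ if $\kappa=4$, and order $T^{2/\kappa}$ if $\kappa<4$. In the last case one deterministically timed intervention attains the optimal order against every controller and detector. Thus the fourth moment decides both whether the square-root law holds and whether the jammer needs to randomize.

Square-root laws for covertness go back to Bash, Goeckel and Towsley \cite{Bash}. Ramtin, Nain and Towsley \cite{Ram1,Ram2} analyze stationary attacks on the CuSum test. For a Brownian signal they find damage of the order of the square root of the false alarm time. Covert attacks on Markov decision processes are studied in \cite{Santi,SRL}. The paper \cite{SRL} obtains a square-root law and names three possible extensions: the exact constant, sequential supervisors, and supervisors who do not know the attack policy. Theorem~\ref{T1} has these three features, in a different model. In control, \cite{Bai} treats data injection under a relative entropy constraint, and \cite{Cas} optimizes packet losses against a prescribed test. Here the test and the control law are both chosen by a player, and the state space is unbounded.

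Several ideas in the proofs have earlier sources. Dismissing an agent when its cumulative record crosses a threshold is the device of Radner \cite{Radner}. Hiding a drift inside a Brownian bridge is the strategy of the insider in Kyle's model \cite{Kyle,Back}. Power tails of random linear recursions are due to Kesten \cite{Kesten}; see \cite{Mo} for their role under packet loss. The seminorm of Section~\ref{sec.exc} is a version of Protasov's extremal $L_p$-norm \cite{Prot}.

Section~\ref{sec.model} defines the game. Section~\ref{sec.sqrt} presents the square-root law and the strategies, and Section~\ref{sec.mem} treats memoryless links. Section~\ref{sec.concl} concludes. The longer proofs are in the Appendix (Section~\ref{sec.app}).

\paragraph*{Notation}
$|\cdot|$ is the Euclidean norm or the induced matrix norm, and a prime on a vector or matrix denotes transposition. $\mathcal N$ is a standard normal variable, with density $\varphi$ and distribution function $\Phi$. The positive constants $c,C$ may change from line to line. They may depend on the data of the game, including $\alpha$, but not on $T$ or on the strategies. We write $f_T\asymp g_T$ if $cg_T\le f_T\le Cg_T$ for all large $T$.

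\section{Adversarial Network Control Games with an Alarm}\label{sec.model}

\subsection{The system setup}

The link has a finite set $\mathcal F$ of regimes. Regime $j$ is passing if $b(j)=1$ and blocking if $b(j)=0$. The plant is
\begin{equation}\label{plant}
x_{t+1}=Ax_t+b(s_{t+1})Bu_t+w_t,\qquad x_t\in\R^n,\quad u_t\in\R^m,
\end{equation}
with $x_0$ and $s_0$ fixed and known. Each action $a\in\mathcal A=\{0,\dots,N\}$ of the jammer selects a stochastic matrix $P(a)$. Given the past and the action $a_t$, the next regime equals $j$ with probability $P_{s_tj}(a_t)$. Action $0$ leaves the link undisturbed, and we call $P(0)$ \emph{nominal}. The noise $w_t$ is Gaussian with mean zero and covariance $W>0$, and is independent of the past, of $a_t$ and of $s_{t+1}$. The stage cost is $x'Qx+u'Ru$ with $Q,R>0$.

\begin{assumption}\label{A1}
$P(0)$ is irreducible, and $P_{sj}(a)>0$ implies $P_{sj}(0)>0$.
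\end{assumption}

\begin{assumption}\label{A2}
There are matrices $X_s>0$, $s\in\mathcal F$, such that for all $x$ and $s$
\begin{equation}\label{ric}
x'X_sx=\min_u\Big[x'Qx+u'Ru+\sum_jP_{sj}(0)\,(Ax+b(j)Bu)'X_j(Ax+b(j)Bu)\Big].
\end{equation}
\end{assumption}

Assumption~\ref{A2} is the usual Riccati form of mean-square stabilizability over the nominal link; cf.\ \cite{Costa,Sche}. Let $u=K_sx$ be the minimizer in \eqref{ric}, and put
\[
M_{sj}=A+b(j)BK_s,\qquad R_s=R+\sum_jP_{sj}(0)b(j)B'X_jB .
\]
Since $Q>0$, there is $\lambda<1$ such that
\begin{equation}\label{lyap}
\sum_jP_{sj}(0)M_{sj}'X_jM_{sj}\le\lambda X_s\qquad\text{for all }s.
\end{equation}
By irreducibility, the Poisson equation $J+d_s=\sum_jP_{sj}(0)(\operatorname{tr}(X_jW)+d_j)$ has a solution $(J,d)$. Then $J$ is the optimal nominal cost per step, and $V(x,s)=x'X_sx+d_s$ is the relative value function.

\subsection{The game}

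At each time $t=0,\dots,T-1$ the players move as follows.

\emph{Controller actions.} The controller knows $(x_k,s_k)_{k\le t}$ and a private random seed. It decides whether to raise the alarm, and it sends $u_t$. The time of the alarm is $\tau$, with $\tau=T$ if there is none.

\emph{Jammer actions.} If $t<\tau$, the jammer sees $(x_k,s_k,u_k)_{k\le t}$ and its own past actions, and chooses $a_t$, possibly at random. If $t\ge\tau$, then $a_t=0$. The controller does not see $a_t$.

Strategies are arbitrary measurable rules of this kind. We write $\PP^0$ and $\E^0$ for probability and expectation when $a_t=0$ for all $t$. Fix $\alpha\in(0,1)$. A controller strategy $\delta$ is \emph{admissible} if $\PP^0(\tau<T)\le\alpha$. The damage caused by a jammer strategy $\gamma$ is
\[
D(\delta,\gamma)=\E\Big[\sum_{t<T}(x_t'Qx_t+u_t'Ru_t)+V(x_T,s_T)\Big]-TJ-V(x_0,s_0).
\]
By Lemma~\ref{L.id} below, the subtracted amount is the least expected cost in the absence of the jammer.

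\begin{definition}
The upper and lower values of the ANC game with an alarm are
\[
\Dup=\inf_\delta\sup_\gamma D(\delta,\gamma),\qquad \Dlo=\sup_\gamma\inf_\delta D(\delta,\gamma),
\]
where $\delta$ ranges over admissible strategies. The quantity $\Ddet$ is defined like $\Dlo$, with $\gamma$ restricted to deterministic strategies.
\end{definition}

Since the jammer may stay idle, $0\le\Ddet\le\Dlo\le\Dup$.

\subsection{Additional comments}

In \cite{UL} a regime passes the packet with a given probability. That model is included by taking the pair of regime and transmission outcome as the regime. Compared with \cite{UL}, we add process noise and the alarm, and we set the jamming cost to zero.

The lower value is the damage a jammer can secure when its algorithm is known and only its coin tosses are secret. The upper value is what the controller can guarantee with no knowledge of the attack. The cost keeps running after the alarm, so the recovery of the plant is counted in the damage.

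\section{The Square-Root Law}\label{sec.sqrt}

\subsection{The damage of a single step}

For real functions on $\{j:P_{sj}(0)>0\}$ put
\[
\ip fg_s=\sum_jP_{sj}(0)f(j)g(j),\qquad \|f\|_s^2=\ip ff_s,\qquad |f|_\infty=\max_j|f(j)|.
\]
Then $\|f\|_s\le|f|_\infty\le C\|f\|_s$. We omit the index $s$ when it is the current regime. Define
\[
g_a^s(j)=\frac{P_{sj}(a)}{P_{sj}(0)}-1,\qquad
\xi(x,u)(j)=V(Ax+b(j)Bu,\,j)+\operatorname{tr}(X_jW).
\]
Thus $\xi(x,u)(j)$ is the expected cost-to-go if the next regime is $j$. Under action $a$, a function $f$ of the next regime has mean $\ip{1+g_a}{f}$.

\begin{lemma}\label{L.id}
Let $v_t=u_t-K_{s_t}x_t$. If $D(\delta,\gamma)<\infty$, then
\begin{equation}\label{id}
D(\delta,\gamma)=\E\sum_{t<T}\Big[v_t'R_{s_t}v_t+\ip{g_{a_t}}{\xi(x_t,u_t)}\Big].
\end{equation}
\end{lemma}

\begin{proof}
A finite cost makes all $x_t$ and $u_t$ square integrable. Completing the square in \eqref{ric} gives
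\[
x_t'Qx_t+u_t'Ru_t+\ip1{\xi(x_t,u_t)}=J+V(x_t,s_t)+v_t'R_{s_t}v_t .
\]
Also $\E V(x_{t+1},s_{t+1})=\E\ip{1+g_{a_t}}{\xi(x_t,u_t)}$. Take expectations and sum over $t$.
\end{proof}

Let $\mathcal C_s$ be the convex cone generated by the functions $g_a^s$, $a\in\mathcal A$. Let $\zeta(x,s)$ be the point of $\mathcal C_s$ nearest to $\xi=\xi(x,K_sx)$ in the norm $\|\cdot\|_s$. Every $g_a$ has nominal mean zero. This and the optimality conditions for the projection give
\begin{equation}\label{proj}
\ip1\zeta=0,\qquad \ip{g_a}{\xi}\le\ip{g_a}{\zeta}\quad(a\in\mathcal A),\qquad \ip\zeta\xi=\|\zeta\|^2 .
\end{equation}
Since the projection is nonexpansive,
\begin{equation}\label{lip}
\|\zeta(x,s)\|\le C(1+|x|^2),\qquad \|\zeta(x,s)-\zeta(y,s)\|\le C|x-y|(|x|+|y|).
\end{equation}

The \emph{reference state} $\hat x_t$ is the state which the nominal control law would produce from the actual regimes and noise:
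\begin{equation}\label{ref}
\hat x_{t+1}=M_{s_ts_{t+1}}\hat x_t+w_t,\qquad \hat x_0=x_0 .
\end{equation}
Both players can compute it, since they recover past noise from \eqref{plant}. We abbreviate $\zeta_t=\zeta(\hat x_t,s_t)$. Over the nominal link, $(\hat x_t,s_t)$ has a stationary law $\pi$; see Section~\ref{sec.pre}. Put
\begin{equation}\label{sigma}
\sigma^2=\int\|\zeta(x,s)\|_s^2\,d\pi(x,s)\in[0,\infty],\qquad z=\Phi^{-1}(1-\alpha/2)>0 .
\end{equation}

\subsection{The value of the game}

\begin{theorem}\label{T1}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold. Then, as $T\to\infty$:
\begin{enumerate}[(i)]
\item both $\Dup/\sqrt T$ and $\Dlo/\sqrt T$ converge to $z\sigma\in[0,\infty]$;
\item if $\sigma<\infty$, then $\Ddet=o(\sqrt T)$;
\item in all cases $\Dup=o(T)$.
\end{enumerate}
\end{theorem}

By \eqref{lip}, $\sigma$ is finite when $\pi$ has finite fourth moments. Replacing each $P(a)$ by $(1-\epsilon)P(0)+\epsilon P(a)$, with $0<\epsilon\le1$, does not change the cones. Hence the limit in (i) is the same for a weak jammer as for a strong one.

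The theorem rests on three propositions, which describe the strategies. Assumptions~\ref{A1} and~\ref{A2} are in force in each.

\subsection{The defence}

Fix a level $h>0$. The controller applies $u_t=K_{s_t}x_t$, so that $x_t=\hat x_t$. It keeps the account $S_t=\sum_{k<t}\zeta_k(s_{k+1})$, and raises the alarm at the first $t<T$ at which
\begin{equation}\label{alarm}
S_t+|\zeta_t|_\infty>h .
\end{equation}
The second term stops the jammer before a step that could carry the account past $h$.

\begin{proposition}\label{P.def}
This strategy holds the damage of every jammer to at most $h$. Its false alarm probability satisfies
\begin{equation}\label{fa}
\PP^0(\tau<T)\le\sum_{t<T}\E^0\min\{4|\zeta_t|_\infty^2/h^2,\,1\}.
\end{equation}
If $\sigma<\infty$ and $h=y\sqrt T$ with $y>0$ fixed, then $\PP^0(\tau<T)\to\PP(\sigma|\mathcal N|>y)$.
\end{proposition}

\subsection{The attack}\label{sec.attack}

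By Carath\'eodory's theorem, every $f\in\mathcal C_s$ is a nonnegative combination of linearly independent functions $g_a^s$. There are finitely many such families. Hence $f=\sum_{a\ge1}p_ag_a^s$, with coefficients $p_a\ge0$ that are measurable in $f$ and satisfy $\sum p_a\le C\|f\|$. If $\|f\|$ is small, the jammer can play each $a\ge1$ with probability $p_a$, and $0$ otherwise. The next regime then has law $P_{sj}(0)(1+f(j))$. We say that the jammer \emph{tilts the link by $f$}.

The attack has parameters $r\ge1$, $\omega>0$ and $0<\epsilon<\min\{1/2,1/z\}$. Define
\begin{gather*}
\eta_t=\omega^{-1}\zeta_t\,\one\{|\hat x_t|\le r\},\qquad \eta_t^+=\eta_t(s_{t+1}),\qquad \beta_t=\|\eta_t\|^2,\\
\theta_t=\sum_{k<t}\beta_k,\qquad Y_0=z,\qquad Y_{t+1}=|Y_t-\eta_t^+| .
\end{gather*}
Let $\rho$ be the first $t$ at which $\theta_t\ge1-\epsilon$, or $Y_t\ge1/\epsilon$, or $t=T$. For $t<\min\{\rho,\tau\}$ the jammer tilts the link by
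\begin{equation}\label{tilt}
\mu_t\eta_t,\qquad\text{where }\ \mu_t=\frac{Y_t}{1-\theta_t}.
\end{equation}
Afterwards it is idle. Informally, $\theta_t$ is a clock, $Y_t$ starts as the scaled distance to the alarm level, and \eqref{tilt} is the drift of a bridge which would close this distance when the clock reaches $1$. The reflection keeps $\mu_t$ nonnegative, so the tilt stays in the cone.

\begin{proposition}\label{P.att}
Let $r=r_T\ge1$ and $\omega=\omega_T>0$ satisfy $r_T^2/\omega_T\to0$ and
\begin{equation}\label{clock}
\PP^0\Big(\sum_{t<T}\|\zeta_t\|^2\,\one\{|\hat x_t|\le r_T\}\ge\omega_T^2\Big)\to1 .
\end{equation}
For each $y<z$ there is $\epsilon$ such that, for all large $T$, the attack is well defined and causes damage at least $y\,\omega_T$ against every admissible controller strategy.
\end{proposition}

\subsection{Deterministic jammers}

A controller who knows a deterministic strategy can compute when the jammer would interfere, and test the link at those times. This leaves the jammer a bounded expected number of interventions.

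\begin{proposition}\label{P.det}
If $h>0$ and $\PP^0(\max_{t<T}|\zeta_t|_\infty>h)\le\alpha/2$, then $\Ddet\le Ch$. The constant depends only on $\alpha$ and the matrices $P(a)$.
\end{proposition}

\section{Controller-Jammer Games over Memoryless Links}\label{sec.mem}

\subsection{The value of a packet}

Now let $\mathcal F=\{0,1\}$, $b(j)=j$ and $P_{s1}(a)=q_a$. This describes both attack scenarios of \cite{UL}, re-routing and filtering, when the controller learns only whether its packet arrived. Write $q=q_0$. The right side of \eqref{ric} no longer depends on $s$. Hence $X_s=X$, $R_s=\tilde R:=R+qB'XB$ and $K_s=K:=-q\tilde R^{-1}B'XA$, and we may take $d_s=0$.

\begin{assumption}\label{A3}
The link is memoryless as above, $0\le q_1<q<1$, and $K\ne0$.
\end{assumption}

This implies Assumption~\ref{A1}. Using $qB'XA=-\tilde RK$, we find with $v=u-Kx$ that
\begin{equation}\label{gap}
q\,[\xi(x,u)(0)-\xi(x,u)(1)]=(Kx)'\tilde RKx-v'\tilde Rv+u'Ru .
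\end{equation}
For $u=Kx$ the expression in brackets is the value of the packet,
\[
\Delta(x)=x'K'(B'XB+2R/q)Kx,\qquad c|Kx|^2\le\Delta(x)\le C|Kx|^2 .
\]
The function $g_1$ is a positive multiple of $q-j$. Therefore
\begin{equation}\label{zmem}
\zeta(x,s)(j)=(q-j)\Delta(x),\qquad \sigma^2=q(1-q)\int\Delta^2\,d\pi .
\end{equation}
So the account in \eqref{alarm} counts excess losses, each weighted by the value of the packet. Since $\ip{g_1}{\xi}=(q-q_1)[\xi(0)-\xi(1)]$, identity \eqref{gap} also gives, for every input $u$,
\begin{equation}\label{hit}
v'\tilde Rv+\ip{g_1}{\xi(x,u)}\ge(1-q_1/q)\,(Kx)'\tilde RKx\ge c|Kx|^2 .
\end{equation}

\subsection{The transition at the fourth moment}

Let $M,M_0,M_1,\dots$ be independent matrices, equal to $A+BK$ with probability $q$ and to $A$ otherwise. Put $\Pi_t=M_{t-1}\cdots M_0$ and
\[
\Gamma(p)=\lim_{t\to\infty}(\E|\Pi_t|^p)^{1/t}=\inf_{t\ge1}(\E|\Pi_t|^p)^{1/t},\qquad \kappa=\sup\{p:\Gamma(p)<1\}.
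\]
We call $\kappa$ the \emph{critical moment} of the nominal loop. Section~\ref{sec.exc} shows that $\kappa>2$, and that $\kappa$ is above, equal to or below $4$ according as the spectral radius of
\begin{equation}\label{kron}
q(A+BK)^{\otimes4}+(1-q)A^{\otimes4}
\end{equation}
is below, equal to or above $1$. If $A$ has an eigenvalue outside the unit circle, then $\kappa<\infty$, because $\E|\Pi_t|^p\ge(1-q)^t|A^t|^p$.

\begin{theorem}\label{T2}
Suppose Assumptions~\ref{A2} and~\ref{A3} hold, and let $D_T$ denote either $\Dup$ or $\Dlo$.
\begin{enumerate}[(i)]
\item If $\kappa>4$, then $0<\sigma<\infty$ and $D_T=(z\sigma+o(1))\sqrt T$, with $\sigma$ as in \eqref{zmem}.
\end{enumerate}
Suppose in addition that
\begin{equation}\label{irr}
m=1,\quad\text{or $A$ and $BK$ have no common invariant subspace except $\{0\}$ and $\R^n$.}
\end{equation}
\begin{enumerate}[(i)]\setcounter{enumi}{1}
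\item If $\kappa=4$, then $D_T\asymp\sqrt{T\log T}$.
\item If $\kappa<4$, then $D_T\asymp T^{2/\kappa}$.
\item If $\kappa<\infty$, then $\Ddet\asymp T^{2/\kappa}$. This order is secured by a jammer which interferes at most once.
\end{enumerate}
Without \eqref{irr}, the lower bounds in (ii)--(iv) remain valid, and the upper bounds hold with an extra factor $T^\epsilon$ for every $\epsilon>0$.
\end{theorem}

\begin{corollary}
Under Assumptions~\ref{A2} and~\ref{A3} and condition \eqref{irr}, $\Ddet/\Dlo\to0$ if and only if the matrix \eqref{kron} has spectral radius at most $1$.
\end{corollary}

\begin{proof}
For $\kappa>4$ combine Theorem~\ref{T1}(ii) and Theorem~\ref{T2}(i). For $\kappa\le4$ compare Theorem~\ref{T2}(iv) with (ii) and (iii).
\end{proof}

\subsection{Two scalar examples}

Take $A=B=R=W=1$ and $Q=q=1/2$. Then $X=2$, $K=-1/2$ and $\Delta(x)=3x^2/2$. The stationary second and fourth moments are $8/3$ and $416/15$, so $\sigma^2=78/5$. For $\alpha=0.05$ the value is asymptotically about $7.74\sqrt T$, against a nominal cost of $2$ per step.

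Next take $A=2$, $B=W=1$, $Q=35$, $R=64$ and $q=64/73$, a loss rate of about $12\%$. Then $X=511$ and $A+BK=1/4$. Since $(1-q)2^3+q4^{-3}=1$, we have $\kappa=3$. The value has order $T^{2/3}$ for every $q_1<q$, however close to $q$.

\section{Discussion and Conclusions}\label{sec.concl}

In the game with an alarm, the questions raised in \cite{UL} have quantitative answers. A controller who knows the nominal link and observes the state can hold the extra cost per step to $o(1)$. When $0<\sigma<\infty$, the total extra cost is asymptotic to $z\sigma\sqrt T$, the nominal linear law is asymptotically optimal, and the threat of detection alone forces the jammer to randomize. For the memoryless links of Theorem~\ref{T2}, mean-square stability does not suffice for this picture. If the fourth moment diverges, the jammer does better than $\sqrt T$, and no nonlinear or time-varying control law prevents it.

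We have not determined limiting constants for $\kappa\le4$. For links with memory and $\sigma=\infty$, we have shown only that the value grows faster than $\sqrt T$ and more slowly than $T$. Hidden regimes, output feedback and uncertain nominal statistics are outside the model.

\section{Appendix}\label{sec.app}

\subsection{Preliminary lemmas}\label{sec.pre}

Let $\mathcal H_t$ be the $\sigma$-field generated by the controller's seed, $s_0,\dots,s_t$ and $w_0,\dots,w_{t-1}$. For a fixed controller strategy, $x_t$, $\hat x_t$, $u_t$ and $\one\{t<\tau\}$ are functions of these variables, and the functions do not depend on the jammer.

We use the martingale central limit theorem in the following form. For each $T$ let $y_{T,t}$, $t<T$, be square-integrable and $\mathcal H_{t+1}$-measurable, with $\E[y_{T,t}|\mathcal H_t]=0$. Assume the Lindeberg condition: $\sum_t\E[y_{T,t}^2\one\{|y_{T,t}|>c\}|\mathcal H_t]\to0$ in probability for every $c>0$. If $\sum_t\E[y_{T,t}^2|\mathcal H_t]$ tends in probability to a constant $v$, then $\sum_ty_{T,t}$ converges in law to $\sqrt v\,\mathcal N$ \cite[Corollary 3.1]{HH}. If, for every $\theta\in[0,1]$, the sum of the conditional variances over $t<\theta T$ tends in probability to $\theta v$, then the partial sum process converges in law to $\sqrt v$ times a standard Brownian motion \cite[Theorem 3.2]{Hel}.

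To construct $\pi$, take a two-sided stationary nominal chain and an independent two-sided noise sequence. The pair is ergodic, being the product of an ergodic process and an i.i.d.\ process. By \eqref{lyap}, the series obtained by iterating \eqref{ref} into the infinite past converges in $L^2$. It defines a stationary ergodic solution $(\tilde x_t,s_t)$, and $\pi$ is its marginal law.

\begin{lemma}\label{L.erg}
Under $\PP^0$ the variables $|\hat x_t|^2$ are uniformly integrable. If $|f(x,s)-f(y,s)|\le C|x-y|(1+|x|+|y|)$, then $T^{-1}\sum_{t<T}f(\hat x_t,s_t)^2\to\int f^2d\pi\in[0,\infty]$ almost surely.
\end{lemma}

\begin{proof}
Condition the stationary process on the given value of $s_0$, an event of positive probability. Drive $\hat x_t$ by the same regimes and noise. By \eqref{lyap}, $\E^0|\hat x_t-\tilde x_t|^2\le C\lambda^t$, which gives the first claim. By the Cauchy--Schwarz inequality, $\sum_t|f(\hat x_t,s_t)-f(\tilde x_t,s_t)|$ has finite mean, so it is finite almost surely. The second claim follows from the ergodic theorem for $f(\tilde x_t,s_t)^2$ and the triangle inequality in $\R^T$.
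\end{proof}

The error $e_t=x_t-\hat x_t$ obeys
\begin{equation}\label{err}
e_{t+1}=M_{s_ts_{t+1}}e_t+b(s_{t+1})Bv_t,\qquad e_0=0 .
\end{equation}

\begin{lemma}\label{L.gain}
There is $c_0>0$ with the following property. Suppose $\PP(s_{t+1}=j|\mathcal H_t)\le(1+c_0)P_{s_tj}(0)$ for all $t,j$. Then for every adapted sequence $v_t$, the solution of \eqref{err} satisfies $\E\sum_{t<T}|e_t|^2\le C\,\E\sum_{t<T}|v_t|^2$.
\end{lemma}

\begin{proof}
Choose $c_0$ with $(1+c_0)^2\lambda<1$. Young's inequality and \eqref{lyap} give
\[
\E\, e_{t+1}'X_{s_{t+1}}e_{t+1}\le(1+c_0)^2\lambda\,\E\, e_t'X_{s_t}e_t+C\,\E|v_t|^2 .
\]
Iterate this inequality and sum over $t$.
\end{proof}

\subsection{Proof of Proposition~\ref{P.def}}

The control law is linear, so the cost is finite and \eqref{id} applies with $v_t=0$. By \eqref{proj},
\[
\ip{g_{a_t}}{\xi(x_t,u_t)}\le\ip{1+g_{a_t}}{\zeta_t}.
\]
The right side is the conditional mean of $S_{t+1}-S_t$ given the past and $a_t$. The terms of \eqref{id} with $t\ge\tau$ vanish, since $g_0=0$. Thus $D\le\E S_\tau$. By \eqref{alarm}, $S_{t+1}\le h$ whenever $t<\tau$. Hence $S_\tau\le h$ and $D\le h$.

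Let $\bar S_t$ be the sum $S_t$ with the terms for which $|\zeta_k|_\infty>h/2$ deleted. This deletion is decided at time $k$, so $\bar S_t$ is a $\PP^0$-martingale. An alarm requires $|\zeta_t|_\infty>h/2$ or $\bar S_t>h/2$ for some $t<T$. The union bound for the first event and Kolmogorov's inequality for the second give \eqref{fa}.

Let $\sigma<\infty$. By \eqref{lip} and Lemma~\ref{L.erg}, $T^{-1}\sum_{t<T}\|\zeta_t\|^2\to\sigma^2$ almost surely under $\PP^0$. Convergence of these averages to a finite limit implies
\begin{equation}\label{maxz}
\max_{t<T}|\zeta_t|_\infty=o(\sqrt T)\quad\text{almost surely.}
\end{equation}
Hence the Lindeberg sums for $\zeta_t(s_{t+1})/\sqrt T$ vanish for all large $T$, almost surely. By the functional limit theorem and the reflection principle, $\max_{t<T}S_t/\sqrt T$ converges in law to $\sigma|\mathcal N|$. Together with \eqref{maxz}, this proves the last claim.\hfill$\Box$

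\subsection{Proof of Proposition~\ref{P.att}}

Fix $\epsilon$. In this proof constants may depend on $\epsilon$. By \eqref{lip}, $|\eta_t|_\infty\le\iota:=Cr^2/\omega$, and $\iota\to0$. For large $T$ and $t<\rho$ we have
\begin{equation}\label{bounds}
0\le\mu_t\le\epsilon^{-2},\qquad \beta_t\le\iota^2,\qquad (\eta_t^+)^2\le C\beta_t,\qquad \theta_\rho\le1-\epsilon/2 .
\end{equation}
The tilts are therefore uniformly small. So the attack is well defined and Lemma~\ref{L.gain} applies. Under $\PP^0$, $\eta_t^+$ has conditional mean $0$ and conditional variance $\beta_t$.

Fix an admissible controller strategy. We may assume its damage $D$ is finite. Put $\bar\tau=\min\{\rho,\tau\}$.

\emph{Step 1: changing the control law saves at most $Cr^2$.}
Averaging \eqref{id} over the jammer's draws gives
\[
D=\E\sum_{t<T}v_t'R_{s_t}v_t+\E\sum_{t<\bar\tau}\mu_t\ip{\eta_t}{\xi(x_t,u_t)} .
\]
Let $\bar e_t=|e_t|+|v_t|$ and $H=\E\sum_{t<T}\bar e_t^{\,2}$. By Lemma~\ref{L.gain}, the first term is at least $cH$. By \eqref{proj}, $\ip{\eta_t}{\xi(\hat x_t,K_{s_t}\hat x_t)}=\omega\beta_t$. If $\eta_t\ne0$ then $|\hat x_t|\le r$, and since $\xi$ is quadratic,
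\[
\|\xi(x_t,u_t)-\xi(\hat x_t,K_{s_t}\hat x_t)\|\le C\bar e_t(r+\bar e_t).
\]
Now use $\sum_{t<\rho}\|\eta_t\|^2\le1$, $\|\eta_t\|\le\iota$ and the Cauchy--Schwarz inequality. For large $T$,
\begin{equation}\label{s1}
D\ge\omega\,\E\sum_{t<\bar\tau}\mu_t\beta_t+cH-Cr\sqrt H-C\iota H
\ge\omega\,\E\sum_{t<\bar\tau}\mu_t\beta_t-Cr^2 .
\end{equation}

\emph{Step 2: the likelihood ratio of the attack.}
For $t\le\rho$ let $L_t=\prod_{k<t}(1+\mu_k\eta_k^+)$. On $\mathcal H_t$, the law under attack has density $L_{\min\{t,\bar\tau\}}$ with respect to $\PP^0$. Hence
\[
\E\sum_{t<\bar\tau}\mu_t\beta_t=\E^0\sum_{t<\bar\tau}L_t\mu_t\beta_t .
\]
We compare $L_t$ with $\ell_t=\ell(\theta_t,Y_t)$, where
\[
\ell(\theta,y)=\frac{\varphi(y/\sqrt{1-\theta})}{\varphi(z)\sqrt{1-\theta}} .
\]
Note that $L_0=\ell_0=1$ and $Y_{t+1}^2=(Y_t-\eta_t^+)^2$. By \eqref{bounds} and Taylor's formula, for $t<\rho$,
\begin{align*}
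\log\frac{L_{t+1}}{L_t}&=\mu_t\eta_t^+-\frac{\mu_t^2(\eta_t^+)^2}2+O(\iota\beta_t),\\
\log\frac{\ell_{t+1}}{\ell_t}&=\mu_t\eta_t^+-\frac{\mu_t^2\beta_t}2-\frac{(\eta_t^+)^2-\beta_t}{2(1-\theta_t)}+O(\iota\beta_t).
\end{align*}
The difference of the two lines is
\[
\tfrac12\big((1-\theta_t)^{-1}-\mu_t^2\big)\big((\eta_t^+)^2-\beta_t\big)+O(\iota\beta_t).
\]
Its main part is a $\PP^0$-martingale difference with conditional variance at most $C\iota^2\beta_t$. By Doob's inequality, $Z=\max_{t\le\rho}|\log(L_t/\ell_t)|$ satisfies $\E^0Z\le C\iota$. Since $L_t\ge\ell_t(1-Z)$ and $\sum_{t<\rho}\ell_t\mu_t\beta_t\le C$, we get
\begin{equation}\label{s2}
\E\sum_{t<\bar\tau}\mu_t\beta_t\ge\E^0\sum_{t<\bar\tau}\ell_t\mu_t\beta_t-C\iota .
\end{equation}

\emph{Step 3: a bound valid for every alarm rule.}
Define
\[
G(y)=\int_0^yv^2\varphi(v)\,dv=\Phi(y)-\tfrac12-y\varphi(y),\qquad
\Psi(\theta,y)=G\Big(\frac{|y|}{\sqrt{1-\theta}}\Big).
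\]
Then $0\le\Psi\le1/2$. Since $G$ and its first two derivatives vanish at $0$, $\Psi$ has Lipschitz second derivatives on compact subsets of $[0,1)\times\R$. Differentiation gives, for $y\ge0$,
\[
\frac{\partial\Psi}{\partial\theta}+\frac12\frac{\partial^2\Psi}{\partial y^2}=\varphi(z)\,\ell(\theta,y)\,\frac y{1-\theta}.
\]
Put $\Psi_t=\Psi(\theta_t,Y_t)$. As $\Psi$ is even in $y$, we have $\Psi_{t+1}=\Psi(\theta_t+\beta_t,Y_t-\eta_t^+)$. So for $t<\rho$,
\[
\E^0[\Psi_{t+1}-\Psi_t\,|\,\mathcal H_t]=\varphi(z)\,\ell_t\mu_t\beta_t+O(\iota\beta_t).
\]
Summing over $t<\bar\tau$ yields
\[
\varphi(z)\,\E^0\sum_{t<\bar\tau}\ell_t\mu_t\beta_t\ge\E^0\Psi_{\bar\tau}-G(z)-C\iota .
\]
If there is no alarm then $\bar\tau=\rho$. Admissibility therefore gives $\E^0\Psi_{\bar\tau}\ge\E^0\Psi_\rho-\alpha/2$. By the choice of $z$, $G(z)=(1-\alpha)/2-z\varphi(z)$. Combining these facts with \eqref{s1} and \eqref{s2}, we obtain
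\begin{equation}\label{s3}
\frac D\omega\ge z-\frac{\frac12-\E^0\Psi_\rho}{\varphi(z)}-C\iota .
\end{equation}
The right side does not depend on the controller strategy.

\emph{Step 4: $\E^0\Psi_\rho$ is close to $1/2$.}
Let $\rho_1$ be the first $t$ at which $\theta_t\ge1-\epsilon$ or $t=T$. By \eqref{clock}, $\theta_{\rho_1}\to1-\epsilon$ in $\PP^0$-probability. Define $\bar Y_0=z$ and $\bar Y_{t+1}=\bar Y_t-\operatorname{sgn}(\bar Y_t)\eta_t^+$, with $\operatorname{sgn}0=1$. Then $|\bar Y_t|=Y_t$. Moreover, $\bar Y_t$ is a $\PP^0$-martingale whose increments are bounded by $\iota$ and have conditional variances $\beta_t$. Hence $\bar Y_{\rho_1}$ converges in law to $z+\sqrt{1-\epsilon}\,\mathcal N$.

Either $\rho=\rho_1$ or $Y_\rho\ge1/\epsilon$. Therefore
\[
\liminf_{T\to\infty}\E^0\Psi_\rho\ge\E\min\Big\{G(1/\epsilon),\ G\big(|z+\sqrt{1-\epsilon}\,\mathcal N|/\sqrt\epsilon\big)\Big\}.
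\]
The right side tends to $1/2$ as $\epsilon\to0$. The proposition now follows from \eqref{s3}.\hfill$\Box$

\subsection{Proof of Proposition~\ref{P.det}}

Fix a deterministic strategy $\gamma$. The controller applies $u_t=K_{s_t}x_t$. From the observed history it computes the action $a_t^\gamma$ which $\gamma$ prescribes, and the product $L_t=\prod_{k<t}(1+g_{a_k^\gamma}(s_{k+1}))$. It raises the alarm as soon as $L_t\ge2/\alpha$ or $|\zeta_t|_\infty>h$. Under $\PP^0$, $L_t$ is a nonnegative martingale with mean $1$, so it reaches $2/\alpha$ with probability at most $\alpha/2$. The strategy is therefore admissible.

The factors of $L_t$ are bounded, so $L_\tau\le C$. Under attack, the conditional mean of $\log(L_{t+1}/L_t)$ for $t<\tau$ is the relative entropy of row $s_t$ of $P(a_t)$ with respect to the nominal row. There are finitely many rows, so this is at least $c$ whenever $g_{a_t}\ne0$. It follows that the expected number of steps with $g_{a_t}\ne0$ is at most $C$. By \eqref{proj}, each such step contributes at most $\ip{1+g_{a_t}}{\zeta_t}\le h$ to \eqref{id}. The other steps contribute nothing.\hfill$\Box$

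\subsection{Proof of Theorem~\ref{T1}}

(i) Let $\sigma<\infty$ and $y>z\sigma$. Then $\PP(\sigma|\mathcal N|>y)<\alpha$, so Proposition~\ref{P.def} gives $\Dup\le y\sqrt T$ for large $T$.

The lower bound is trivial if $\sigma=0$. Otherwise let $0<\sigma_1<\sigma\le\infty$, and put
\[
f_r(x,s)=\min\{1,\max\{r-|x|,0\}\}\,\|\zeta(x,s)\| .
\]
By monotone convergence, $\int f_r^2d\pi>\sigma_1^2$ for some $r\ge1$. The function $f_r$ is Lipschitz in $x$. So Lemma~\ref{L.erg} gives \eqref{clock} with $r_T=r$ and $\omega_T=\sigma_1\sqrt T$. Proposition~\ref{P.att} yields $\liminf\Dlo/\sqrt T\ge z\sigma_1$. Let $\sigma_1$ increase to $\sigma$.

(ii) By \eqref{maxz}, Proposition~\ref{P.det} applies with $h=\epsilon\sqrt T$ for every $\epsilon>0$ and large $T$.

(iii) Take $h=\epsilon T$. Since $\min\{y^2,1\}\le y\min\{y,1\}$ for $y\ge0$, the right side of \eqref{fa} is at most
\[
\frac2\epsilon\,\sup_t\,\E^0\big[\,|\zeta_t|_\infty\min\{2|\zeta_t|_\infty/h,\,1\}\big].
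\]
This tends to $0$, because the $|\zeta_t|_\infty$ are uniformly integrable by \eqref{lip} and Lemma~\ref{L.erg}. Hence $\Dup\le\epsilon T$ for large $T$.\hfill$\Box$

\subsection{Large excursions of the nominal loop}\label{sec.exc}

From now on Assumptions~\ref{A2} and~\ref{A3} hold. The limit defining $\Gamma$ exists and equals the infimum by submultiplicativity. By \eqref{lyap}, $\Gamma(2)<1$. For $p_2\ge p_1>0$, Jensen's inequality and the bound $|\Pi_t|\le C^t$ give
\[
\Gamma(p_1)^{p_2/p_1}\le\Gamma(p_2)\le C^{p_2-p_1}\Gamma(p_1).
\]
So $\Gamma$ is continuous, $\kappa>2$, and $\E|\Pi_t|^p$ decays exponentially for $0<p<\kappa$. By Minkowski's inequality,
\begin{equation}\label{mom}
\sup_t\E^0|\hat x_t|^p<\infty\quad\text{and}\quad\int|x|^pd\pi<\infty\qquad(1\le p<\kappa).
\end{equation}
If $\kappa<\infty$ then $\Gamma(\kappa)=1$. H\"older's inequality between the exponents $2$ and $p$ then gives $\Gamma(p)>1$ for $p>\kappa$.

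The $t$-th power of the matrix \eqref{kron} is $\E\,\Pi_t^{\otimes4}$. Its entries are bounded by $\E|\Pi_t|^4$, and they include the fourth moments of all entries of $\Pi_t$. Hence the spectral radius of \eqref{kron} is $\Gamma(4)$.

The matrix $\bar A=A+qBK$ is Schur stable, because $\bar A'X\bar A\le\E M'XM\le\lambda X$. Writing $\hat x_{t+1}=\bar A\hat x_t+(s_{t+1}-q)BK\hat x_t+w_t$, we obtain the pathwise bound
\begin{equation}\label{path}
|\hat x_t|\le C\Big(|x_0|+\max_{k<t}|K\hat x_k|+\max_{k<t}|w_k|\Big),
\end{equation}
with $C$ independent of $x_0$.

\begin{lemma}\label{L.semi}
If $\kappa<\infty$, there is a nonzero seminorm $\nu$ on $\R^n$ with $\E\,\nu(Mx)^\kappa=\nu(x)^\kappa$ for all $x$. Under \eqref{irr} it satisfies $|Kx|\le C\nu(x)$.
\end{lemma}

\begin{proof}
For $\epsilon>0$ put $\nu_\epsilon(x)=(\sum_{t\ge0}e^{-\epsilon t}\E|\Pi_tx|^\kappa)^{1/\kappa}$. This is a norm, finite because $\Gamma(\kappa)=1$, and
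\[
\nu_\epsilon(x)^\kappa=|x|^\kappa+e^{-\epsilon}\,\E\,\nu_\epsilon(Mx)^\kappa .
\]
Its maximum on the unit sphere tends to infinity as $\epsilon\to0$, since $\E|\Pi_t|^\kappa\ge1$ for all $t$. Divide $\nu_\epsilon$ by this maximum. The resulting norms are $1$-Lipschitz, so a subsequence converges locally uniformly. The limit $\nu$ is a nonzero seminorm with the stated identity.

The identity shows that the kernel of $\nu$ is invariant under $A$ and $A+BK$, and hence under $BK$. It suffices to show that $K$ vanishes on this kernel. In the second case of \eqref{irr} the kernel is $\{0\}$. Let $m=1$, and suppose $Kx\ne0$ for some $x$ in the kernel. Then the vector $B$ lies in the kernel. So $\nu(My)=\nu(\bar Ay)$ for all $y$ and both values of $M$. The identity gives $\nu(y)=\nu(\bar A^ty)\to0$ for all $y$, a contradiction.
\end{proof}

\begin{lemma}\label{L.tail}
\begin{enumerate}[(a)]
\item If $\kappa<\infty$, then for all $r>0$ and $k\ge1$, with $C$ independent of $x_0$,
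\[
\PP^0\Big(\max_{t<k}|K\hat x_t|<r\Big)\le C\,\frac{|x_0|^\kappa+r^\kappa+\sqrt k}{k}.
\]
\item Let $2\le p<\kappa$, or let $p=\kappa<\infty$ and assume \eqref{irr}. Then for all $r>0$, with $C$ depending on $p$,
\[
\sum_{t<T}\PP^0(|K\hat x_t|>r)\le CTr^{-p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\nu$ from Lemma~\ref{L.semi}. If $\nu(y)>0$, the Hahn--Banach theorem gives a vector $\psi$ with $\psi'y=\nu(y)$ and $|\psi'x|\le\nu(x)$ for all $x$. This $\psi$ is orthogonal to the kernel of $\nu$, and $\nu(x)\ge c|x|$ on the orthogonal complement of the kernel. Hence $|\psi|\ge c$. If $\nu(y)=0$, any one of these vectors $\psi$ has the same properties. Since $\kappa>2$, for every $y$,
\[
\E\,\nu(y+w_t)^\kappa\ge\big(\E(\psi'y+\psi'w_t)^2\big)^{\kappa/2}=\big(\nu(y)^2+\psi'W\psi\big)^{\kappa/2}\ge\nu(y)^\kappa+c .
\]
Thus $\nu(\hat x_t)^\kappa-ct$ is a $\PP^0$-submartingale. Let $\vartheta$ be the first $t$ at which $|K\hat x_t|\ge r$ or $t=k$. Optional stopping and \eqref{path} give
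\[
ck\,\PP^0(\vartheta=k)\le\E^0\nu(\hat x_\vartheta)^\kappa\le C\Big(|x_0|^\kappa+r^\kappa+\E\max_{t<k}|w_t|^\kappa\Big).
\]
The last expectation is at most $(k\,\E|w_0|^{2\kappa})^{1/2}$.

(b) There is a seminorm $\nu$ with $|Kx|\le C\nu(x)$ and $\E\,\nu(Mx)^p\le\nu(x)^p$. For $p=\kappa$ this is Lemma~\ref{L.semi}. For $p<\kappa$ take $\nu(x)^p=\sum_t\E|\Pi_tx|^p$. The kernel of $\nu$ is invariant under both values of $M$. Projecting $x$ onto its orthogonal complement and using \eqref{lyap}, we get $\E\,\nu(\Pi_kx)^2\le C\lambda^k\nu(x)^2$. Fix $k$ so that this is at most $\nu(x)^2/4$.

It suffices to consider large $r$. Put $f(x)=\min\{\nu(x)^p,\,r^{p-2}\nu(x)^2\}$, and let $F(x)=\E^0[f(\hat x_{t+k})\,|\,\hat x_t=x]$. Minkowski's inequality gives
\begin{align*}
F(x)&\le r^{p-2}\big(\nu(x)/2+C\big)^2\le f(x)/2\le f(x)-r^p/2&&\text{if }\nu(x)\ge r,\\
F(x)&\le\big(\nu(x)+C\big)^p\le f(x)+C(1+|x|^{p-1})&&\text{if }\nu(x)<r .
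\end{align*}
By \eqref{mom} with exponent $p-1$,
\[
\E^0f(\hat x_{t+k})-\E^0f(\hat x_t)\le C-\tfrac12r^p\,\PP^0(\nu(\hat x_t)\ge r).
\]
Sum over $t<T$. The left sides add up to at least $-\sum_{t<k}\E^0\nu(\hat x_t)^p\ge-C$. Hence $\sum_{t<T}\PP^0(\nu(\hat x_t)\ge r)\le CTr^{-p}$, which proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}

\emph{Part (i).} If $\kappa>4$, then $\sigma<\infty$ by \eqref{zmem} and \eqref{mom}. Since $W>0$, the state has a density under $\pi$. Since $K\ne0$, this gives $\sigma>0$. Now apply Theorem~\ref{T1}.

\emph{Upper bounds.} Let $p$ be as in Lemma~\ref{L.tail}(b). By \eqref{zmem},
\[
\sum_{t<T}\PP^0(|\zeta_t|_\infty>y)\le CT\min\{1,y^{-p/2}\}.
\]
Proposition~\ref{P.det} then gives $\Ddet\le CT^{2/p}$. The right side of \eqref{fa} equals
\[
\frac8{h^2}\int_0^{h/2}y\sum_{t<T}\PP^0(|\zeta_t|_\infty>y)\,dy .
\]
For large $h$ this is at most $CTh^{-p/2}$ if $p<4$, and at most $CTh^{-2}\log h$ if $p=4$. So the defence of Proposition~\ref{P.def} is admissible when $h$ is a large enough multiple of $T^{2/p}$ or of $\sqrt{T\log T}$, respectively. Under \eqref{irr} take $p=\kappa$. Otherwise take $p<\kappa$ arbitrarily close to $\kappa$.

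\emph{Lower bounds in (iii) and (iv).} By Lemma~\ref{L.tail}(a), there is $c_1>0$ such that, with $r=c_1T^{1/\kappa}$ and $T$ large,
\begin{equation}\label{reach}
\PP^0\Big(\max_{t<T}|K\hat x_t|<2r\Big)\le\frac{1-\alpha}3 .
\end{equation}
Let $\vartheta$ be the first $t<T$ at which the actual state satisfies $|Kx_t|\ge r$, with $\vartheta=T$ if there is none. The jammer plays action $1$ at time $\vartheta$ if $\vartheta<\tau$, and is idle at all other times.

Fix an admissible controller strategy with finite damage $D$. By \eqref{hit}, every term of the sum in \eqref{id} is nonnegative. Up to and including the controller's move at time $\vartheta$, the play has its nominal law. Hence
\begin{equation}\label{two}
D\ge c\,\E^0\sum_{t<\vartheta}|v_t|^2+c\,r^2\,\PP^0(\vartheta<\tau).
\end{equation}
If $\PP^0(\vartheta<\tau)\ge(1-\alpha)/3$, then $D\ge cr^2$.

Suppose instead that $\PP^0(\vartheta<\tau)<(1-\alpha)/3$. Note that $\vartheta<T$ implies $\vartheta<\tau$ or $\tau<T$. By admissibility and \eqref{reach}, the event
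\[
\Big\{\vartheta=T,\ \max_{t<T}|K\hat x_t|\ge2r\Big\}
\]
has $\PP^0$-probability at least $(1-\alpha)/3$. On this event $|Ke_t|\ge r$ for some $t<T$. On it, moreover, $e_t$ coincides with the solution of \eqref{err} driven by $v_t\one\{t<\vartheta\}$. Lemma~\ref{L.gain}, applied to that solution under $\PP^0$, gives $\E^0\sum_{t<\vartheta}|v_t|^2\ge cr^2$. So \eqref{two} again yields $D\ge cr^2$. We conclude that $\Dlo\ge\Ddet\ge cT^{2/\kappa}$.

\emph{Lower bound in (ii).} Let $\kappa=4$. We verify \eqref{clock} with $r_T=T^{1/6}$ and $\omega_T=c\sqrt{T\log T}$. Proposition~\ref{P.att} then completes the proof.

Call $t$ an \emph{$r$-visit} if $|K\hat x_t|\ge r$ and $|\hat x_t|\le C_1r$, and let $k_r=\lceil C_2r^4\rceil$. The constants $C_1,C_2$ can be chosen so that, for all large $r$ and any initial state of norm at most $r$, an $r$-visit occurs before time $k_r$ with probability at least $1/2$. Indeed, for large $C_2$, Lemma~\ref{L.tail}(a) shows that $|K\hat x_t|$ reaches $r$ before time $k_r$ with probability at least $3/4$. For large $r$, the Gaussian noise stays below $r$ during this period with probability at least $3/4$. When both events occur, \eqref{path} bounds the state at the first passage by $C_1r$.

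Cut $\{0,\dots,T-1\}$ into $N_r=\lfloor T/k_r\rfloor$ blocks of length $k_r$ and a remainder. By \eqref{mom}, a given block starts with $|\hat x_t|>r$ with probability at most $C/r^2$. By Markov's inequality, at least half of the blocks start with $|\hat x_t|\le r$, except with probability $C/r^2$. For each block take the indicator that it contains an $r$-visit, minus the conditional probability of this event at the start of the block. These are bounded martingale differences. By Chebyshev's inequality, their sum is at least $-N_r/8$, except with probability $C/N_r$. So there are at least $N_r/8$ $r$-visits, except with probability $C/r^2+C/N_r$.

Let $r$ run through a geometric progression spanning $[T^{1/16},T^{1/8}]$, with a fixed ratio larger than $\max\{2,C_1|K|\}$. The number of levels is of order $\log T$, and the failure probabilities add up to $o(1)$. Visits of different levels are distinct times, and for large $T$ they all satisfy $|\hat x_t|\le T^{1/6}$. By \eqref{zmem}, each $r$-visit has $\|\zeta_t\|^2\ge cr^4$. With probability tending to $1$, every level therefore contributes at least $cr^4N_r/8\ge cT$ to the sum in \eqref{clock}, and the sum is at least $cT\log T$.\hfill$\Box$

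\begin{thebibliography}{99}

\bibitem{Amin} S.~Amin, A.~A. C\'ardenas and S.~S. Sastry. Safe and secure networked control systems under denial-of-service attacks. In \emph{Hybrid Systems: Computation and Control}, 2009.

\bibitem{Back} K.~Back. Insider trading in continuous time. \emph{Review of Financial Studies}, 5:387--409, 1992.

\bibitem{Bai} C.-Z. Bai, F.~Pasqualetti and V.~Gupta. Data-injection attacks in stochastic control systems: detectability and performance tradeoffs. \emph{Automatica}, 82:251--260, 2017.

\bibitem{Bash} B.~A. Bash, D.~Goeckel and D.~Towsley. Limits of reliable communication with low probability of detection on AWGN channels. \emph{IEEE J. Selected Areas in Communications}, 31:1921--1930, 2013.

\bibitem{Cas} W.~Casbolt, I.~Esnaola and B.~Jones. Denial of service attacks on control systems with packet loss. arXiv:1911.08148, 2019.

\bibitem{Costa} O.~L.~V. Costa, M.~D. Fragoso and R.~P. Marques. \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.

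\bibitem{Gupta} A.~Gupta, C.~Langbort and T.~Ba\c{s}ar. Optimal control in the presence of an intelligent jammer with limited actions. In \emph{Proc. 49th IEEE Conference on Decision and Control}, 2010.

\bibitem{HH} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{Hel} I.~S. Helland. Central limit theorems for martingales with discrete or continuous time. \emph{Scandinavian J. Statistics}, 9:79--94, 1982.

\bibitem{Imer} O.~C. Imer, S.~Y\"uksel and T.~Ba\c{s}ar. Optimal control of LTI systems over unreliable communication links. \emph{Automatica}, 42:1429--1439, 2006.

\bibitem{Kesten} H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica}, 131:207--248, 1973.

\bibitem{Kyle} A.~S. Kyle. Continuous auctions and insider trading. \emph{Econometrica}, 53:1315--1335, 1985.

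\bibitem{Mo} Y.~Mo and B.~Sinopoli. Kalman filtering with intermittent observations: tail distribution and critical value. \emph{IEEE Trans. Automatic Control}, 57:677--689, 2012.

\bibitem{Prot} V.~Yu. Protasov. Extremal $L_p$-norms of linear operators and self-similar functions. \emph{Linear Algebra and its Applications}, 428:2339--2356, 2008.

\bibitem{Radner} R.~Radner. Monitoring cooperative agreements in a repeated principal-agent relationship. \emph{Econometrica}, 49:1127--1148, 1981.

\bibitem{Ram1} A.~R. Ramtin, P.~Nain and D.~Towsley. Quickest change detection in continuous-time in presence of a covert adversary. arXiv:2509.17778, 2025.

\bibitem{Ram2} A.~R. Ramtin, P.~Nain and D.~Towsley. Quickest change detection in discrete-time in presence of a covert adversary. arXiv:2601.20022, 2026.

\bibitem{Santi} E.~D. Santi, G.~Chen, D.~G\"und\"uz and A.~Cohen. Covert adversarial actuators in finite MDPs. arXiv:2501.17002, 2025.

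\bibitem{Sche} L.~Schenato, B.~Sinopoli, M.~Franceschetti, K.~Poolla and S.~S. Sastry. Foundations of control and estimation over lossy networks. \emph{Proceedings of the IEEE}, 95:163--187, 2007.

\bibitem{UL} V.~Ugrinovskii and C.~Langbort. Controller-jammer game models of Denial of Service in control systems operating over packet-dropping links. \emph{Automatica}, 84:128--141, 2017. arXiv:1706.01559.

\bibitem{SRL} \emph{A square-root law for covert control of Markov decision processes}. Preprint, arXiv:2612.48345.

\end{thebibliography}

\end{document}
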